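# An Algorithm for Learning Models With the Fewest Real Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present an algorithm for binary classification when real data is scarce but a noisy teacher can label synthetic points. Its use of real data is optimal, up to a universal constant, for every model in a family that includes the usual neural networks. Without synthetic data, a model of VC dimension $d$ needs $\Theta((d+\log(1/\delta))/\epsilon)$ real examples. We prove that with synthetic data the answer is $\Theta((k+\log(1/\delta))/\epsilon)$, where $k$ is the dimension of the model's neuromanifold, and so at most its number of weights. The upper bound uses a number of synthetic points that depends on the model alone, and not on $\epsilon$, $\delta$, or the distribution. The lower bound holds for every finite budget of synthetic points. For fully connected ReLU networks with $p$ weights and $L$ layers, the real data needed falls from $\Omega(pL/\epsilon)$ to $\Theta(p/\epsilon)$. We also prove that, in fixed input dimension, $\Theta((k/\epsilon)\log(1/\epsilon))$ unlabeled real points are necessary and sufficient to synthesize a training set on which every interpolating model generalizes.

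## 1 Introduction

A common response to a shortage of data is to generate new inputs and have a trained model label them. De Wynter [12] studied this procedure through an algorithm called Agora. It trains a student (*Timaeus*), collects its mistakes on an evaluation set, generates new points from them with a *$\tau$-function*, and labels these with a teacher of accuracy $2/3$ (*Socrates*). That analysis assumes the evaluation set is already as large as VC theory requires. It therefore leaves open the question that motivates data expansion: **how many real examples can synthetic examples replace?**

The classical results are discouraging. Learning from real data alone takes $\Theta((d+\log(1/\delta))/\epsilon)$ examples [15, 19]. Eisenberg and Rivest [16] asked whether chosen examples reduce this number, and showed that for many classes $\Omega(\log(1/\delta)/\epsilon)$ real examples remain necessary. Their bound does not address the term $d/\epsilon$, which dominates for large models. We determine what becomes of that term.

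### 1.1 Contributions

Our algorithm is called Elenchus, after the Socratic method of cross-examination. It:

1. Trains Timaeus on real data.
2. Uses its mistakes on an evaluation set to find a small region that contains nearly all of its errors.
3. Lists a bounded number of candidate labelings of that region.
4. Synthesizes a point on which each pair of conflicting candidates disagrees, and lets Socrates decide.

The results apply to *tame models* (Definition 1). These include networks of any fixed architecture built from ReLU, sigmoid, tanh, and softmax attention units. The main terms are listed in Table 1.

#### 1.1.1 Optimal Bounds on Real Data

Let $k\ge1$ be the dimension of the neuromanifold: the number of weights, less the number of directions in which generic weights can move without changing the classifier. We prove (Theorems 1 and 2) that learning with synthetic data takes

$$\Theta\!\left(\frac{k+\log(1/\delta)}{\epsilon}\right)$$

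real examples. The constants are universal, and the lower bound holds for each model separately.

Elenchus attains this bound with one batch of synthetic points, whose size does not grow as $\epsilon\to0$. Thus a fixed amount of synthetic data replaces the VC dimension by $k$, and a larger amount gains at most a constant factor. For networks of constant width, the requirement falls from $\Omega(p^2/\epsilon)$ to $\Theta(p/\epsilon)$ (Corollary 1).

#### 1.1.2 Making a Dataset Representative

Agora also has a stronger goal, which is to repair the dataset itself. We show (Theorem 3) that $O((k/\epsilon)(m+\log\frac1{\epsilon\delta}))$ unlabeled real points in $\mathbb R^m$ suffice to generate a set on which *any* weights that fit the target have error at most $\epsilon$. The bound does not involve the VC dimension. For fixed $m$ and $\delta$ it is optimal for every model.

| Term | Meaning |
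|---|---|
| Timaeus | Classifier trained on real data alone |
| Socrates | Teacher whose answers are correct with probability at least $2/3$ |
| Rule | Classifier that may abstain |
| $\tau$-function | Generator of synthetic points |
| $m$, $p$, $d$, $k$ | Input dimension, number of weights, VC dimension, neuromanifold dimension |

*Table 1: Components and parameters of Elenchus.*

### 1.2 Outline

Section 2 reviews earlier work, and Section 3 gives the definitions. Section 4 describes Elenchus, and Section 5 proves it correct. Section 6 proves the matching lower bound. Section 7 treats representative datasets, and Section 8 discusses limitations.

## 2 Related Work

### 2.1 Distillation and Membership Queries

A call to Socrates is a noisy membership query [3]. Besides the bound of Eisenberg and Rivest [16], it is known that examples and queries together must number $\Omega(d)$ [29]. That result does not say how many must be real. Bshouty et al. [7] showed that polynomially many membership queries can save a logarithmic factor in the number of equivalence queries.

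Work on query synthesis in active learning [21, 30] counts labels and treats unlabeled real data as free, whereas we charge for every real point. Hanneke et al. [20] combine queries with positive examples under one-sided error. Boix-Adserà [5] studies distillation when the teacher's weights are visible. To our knowledge, no earlier work determines the number of real examples needed to learn a general neural architecture with queries.

### 2.2 Data Expansion

The roles of student, teacher, and generator, and the idea of expanding from evaluation mistakes, come from de Wynter [12]. That paper also suggests studying the neuromanifold. Our generator differs in that its points need not lie near real ones.

Filtering fresh samples through earlier hypotheses goes back to Schapire [28], and classifiers that abstain but never err to Rivest and Sloan [27]. Pairwise elimination is familiar from density estimation [11]. Alon et al. [1] use a sample whose size is proportional to $d$ to reduce a class to a finite list.

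The closest precedent for Theorem 3 is by Mustafa and Ray [25], who build weak $\epsilon$-nets for convex sets from a small random sample.

### 2.3 Learnability and Geometry

Tame models have finite VC dimension [13, 23], but it can be quadratic in the number of weights [4]. Johnson and Laskowski [22] give compression schemes of size $p$ with side information that depends on the model. That side information enters the sample bound, as it must by the $\Omega(d/\epsilon)$ lower bound. Our parameter $k$ is the analogue for classifiers of the functional dimension of Grigsby et al. [18].

Two of our tools are versions of known results. Lemma 2 is the vertical decomposition of Chazelle et al. [8]. Ezra et al. [17] point out that, for hyperplanes in $\mathbb R^q$, each of its cells is defined by only $2q$ of them. See [2, 9] for the o-minimal setting. Lemma 3 is the sampling analysis of Clarkson and Shor [10], with the block argument of Bousquet et al. [6]. We prove both in the form we need.

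## 3 Background: Notation and Definitions

### 3.1 Notation

Fix an o-minimal expansion of the real field, such as the real field with exponentiation [31]. *Definable* means definable in this structure, with parameters. We use the following standard facts [13, Chapters 3–6].

- **Cells.** Finitely many definable sets admit a common cylindrical cell decomposition. Definable sets are Borel, and those with empty interior are nowhere dense. A definable function on a nonempty open set is continuous on some open box.
- **Uniform finiteness.** In a definable family of subsets of $\mathbb R$, the number of boundary points is bounded.
- **Choice.** One can definably pick a point from each nonempty member of a definable family, and a representative of each class of a definable equivalence relation.
- **Dimension.** Definable bijections preserve dimension. A definable subset of $\mathbb R^q$ has dimension $q$ exactly when it has interior. The dimension of the fibers of a definable map is a definable function. If all fibers of a definable surjection $A\to B$ have dimension at least $r$, then $\dim A\ge\dim B+r$.

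**Definition 1 (Tame model).** Let $X\subseteq\mathbb R^m$ be nonempty and definable, and let $g:\mathbb R^m\times\mathbb R^{p-1}\to\mathbb R$ be continuous and definable. The associated *tame model* is

$$f(x;w)=\mathbb 1[g(x;a)>b],\qquad x\in X,\quad w=(a,b)\in\mathbb R^p.$$

We write $H=\{f(\cdot;w):w\in\mathbb R^p\}$, and $d$ for the VC dimension of $H$, which is finite.

For a neural network, $-b$ is the bias of the output unit and $a$ collects the other weights.

**Definition 2 (Dimension of the neuromanifold).** Let $[w]=\{w':f(\cdot;w')=f(\cdot;w)\}$. We denote by $k$ the largest integer for which $\{w:\dim[w]\le p-k\}$ has nonempty interior.

Always $0\le k\le p$. For halfspaces in $\mathbb R^m$ we have $p=m+1$ and $k=m$, since rescaling the weights leaves the classifier unchanged. The proof of Lemma 1 shows that $H$ is finite when $k=0$. In that case Socrates can identify the target with no real data. **From now on we assume $k\ge1$.**

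### 3.2 Problem Statement

There is an unknown Borel distribution $\mathcal P$ on $X$ and an unknown target $c\in H$. A *real example* is a pair $\langle x,c(x)\rangle$ with $x\sim\mathcal P$, drawn independently of the others. A *call to Socrates* submits any $x\in X$ and receives a label. Conditionally on the past, this label equals $c(x)$ with probability at least $2/3$.

An *$(\epsilon,\delta)$-learner* is a measurable, possibly randomized, procedure that uses $n$ real examples and at most $M$ calls. For every $\mathcal P$, $c$, and Socrates, it must return with probability at least $1-\delta$ a classifier $h$ with $\mathcal P(h\ne c)\le\epsilon$. The budgets $n$ and $M$ may depend on the model, $\epsilon$, and $\delta$.

We seek the least $n$ for which some finite $M$ suffices.

### 3.3 Rules and the $\tau$-function

A *rule* is a map $\pi:X\to\{0,1,*\}$, where $*$ means abstention. It is *sound* for $c$ if $\pi(x)\in\{c(x),*\}$ for every $x\in X$. Soundness is required off the support of $\mathcal P$ too, and this is what lets synthetic points test a rule.

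**Definition 3 (The $\tau$-function).** The *conflict set* of an ordered pair of rules is $\{x:\pi(x)=1,\ \pi'(x)=0\}$. When it is nonempty, $\tau(\pi,\pi')$ is a point in it.

In Section 5.2 we associate with every finite $A\subseteq X$ a list of rules $\mathcal L(A)$. It depends only on $A$ and the model, and satisfies

$$|\mathcal L(A)|\le1+N|A|^{2k},\tag{1}$$

where $N$ depends only on the model. All choices in our algorithms, including $\tau$, are made definably, so the events below are measurable.

## 4 The Elenchus Algorithm

Timaeus is trained with Hanneke's learner [19], a majority vote of consistent hypotheses. There is a universal constant $C_0$ such that, on $n$ examples, its error is at most $C_0(d+\ln(1/\gamma))/n$ with probability at least $1-\gamma$.

> **Algorithm 1: Elenchus**
>
> **Input:** independent real datasets $D,E_1,E_2,E_3$, each of size $n$; a confidence parameter $\gamma$; a budget $M$.
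>
> 1. *Train Timaeus.* Obtain $h_0$ from $D$.
> 2. *Propose corrections.* Let $A_1$ be the set of points of $E_1$ that $h_0$ mislabels. For each $\pi\in\mathcal L(A_1)$, form the *patch* $Q_\pi=\{x:\pi(x)=1-h_0(x)\}$.
> 3. *Screen them.* Drop each patch containing a point of $E_2$ that $h_0$ labels correctly. Let $U$ be the union of the remaining patches.
> 4. *Expand the data.* Let $A_3$ be the set of points of $E_3$ that lie in $U$. Let $h_1$ be the result of Cross-Examine$(\mathcal L(A_3),\gamma)$. If this would exceed $M$ calls, take $h_1=h_0$ instead.
>
> **Return** the classifier equal to $h_1$ on $U$ and to $h_0$ elsewhere.

> **Algorithm 2: Cross-Examine$(\mathcal L,\gamma)$**
>
> 1. For each ordered pair $\pi,\pi'\in\mathcal L$ with nonempty conflict set, submit $\tau(\pi,\pi')$ to Socrates $2\lceil9\ln(|\mathcal L|^2/\gamma)\rceil+1$ times.
> 2. For each such pair, mark $\pi'$ as refuted if the majority answer is $1$, and mark $\pi$ otherwise.
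>
> **Return** the classifier that outputs $1$ exactly where some unrefuted rule outputs $1$.

## 5 Correctness

This section proves the upper bound.

**Theorem (1, Informal).** *With a number of calls that depends only on the model, Elenchus learns from $O((k+\log(1/\delta))/\epsilon)$ real examples.*

### 5.1 Outline of the Proof

Our main technical lemma (Lemma 4) says that, for a sample $A$ of this size, $\mathcal L(A)$ contains a sound rule that seldom abstains. Real data cannot identify that rule cheaply, since testing the whole list costs a term $\log N$. Cross-examination (Lemma 5) does as well as the best sound rule and uses no real data.

Together these facts give the right number of real examples, but with a synthetic budget that grows with $1/\epsilon$. Steps 1 to 3 remove the growth. They confine the problem to a region $U$ of mass $O(1/n)$, which contains a bounded number of sample points.

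### 5.2 Proof of the Main Technical Lemma

We first reduce the number of parameters to $k$.

**Lemma 1.** *There is a definable family $(f_v)_{v\in\mathbb R^k}$ of members of $H$ such that every $c\in H$ is the pointwise limit of a sequence from this family.*

*Proof.* The set $W'=\{w:\dim[w]\ge p-k\}$ is a definable union of equivalence classes. By the maximality of $k$, it is dense. A definable set of representatives of its classes has dimension at most $p-(p-k)=k$. By cell decomposition, this set injects definably into $\mathbb R^k$, so it is the image of a definable map on $\mathbb R^k$. This gives the family.

Let $c=f(\cdot;(a,b))$. By density and continuity, there are $(a_j,b_j)\in W'$ with

$$\sup_{\|x\|\le j}|g(x;a_j)-g(x;a)|<1/j,\qquad b+1/j<b_j<b+2/j.$$

If $g(x;a)\le b$, then $g(x;a_j)<b_j$ for all $j\ge\|x\|$. If $g(x;a)>b$, then $g(x;a_j)>b_j$ for all large $j$. ∎

Next, let $Z$ be definable and let $F_1,\dots,F_r\subseteq Z\times\mathbb R^q$ be definable. We say that $z\in Z$ *crosses* $C\subseteq\mathbb R^q$ if some fiber $F_j(z)$ contains some, but not all, of the points of $C$.

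**Lemma 2.** *There are finitely many definable families of subsets of $\mathbb R^q$, called cells, each family indexed by $Z^{2q}$, with the following property. For every $v\in\mathbb R^q$ and finite nonempty $A\subseteq Z$, one can select a family and a tuple of defining points in $A^{2q}$ so that the resulting cell $C_v(A)$ satisfies:*

1. *$v\in C_v(A)$;*
2. *no element of $A$ crosses $C_v(A)$;*
3. *the selection is unchanged if $A$ is replaced by a nonempty subset containing the defining points.*

*For each size of $A$, the selection is definable in $v$ and the elements of $A$.*

*Proof.* In Appendix A. ∎

Fix $v$. A finite set $B\subseteq Z$ *cuts* $A$ if some element of $B$ crosses $C_v(A)$. When $A$ is empty, we say that $B$ cuts $A$ if $B$ is nonempty.

**Lemma 3.** *Let $q\ge1$, let $B,B_1,\dots,B_n$ be i.i.d. random finite subsets of $Z$, and let $A=\bigcup_iB_i$. Write $\chi(A)=\Pr_B[B\text{ cuts }A]$. Then $\mathbb E\chi(A)\le2q/(n+1)$. If $4q$ divides $n$, then also*

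$$\Pr[\chi(A)>\epsilon]\le16^qe^{-\epsilon n/2}.$$

*Proof.* Among $n+1$ draws, at most $2q$ are needed to cover the defining points for their union. By properties 2 and 3, no other draw cuts the union of the remaining $n$. Symmetry gives the first claim.

For the second, split the $n$ draws into $4q$ equal groups. Some $2q$ groups have a union $A'$ containing the defining points for $A$; if $A$ is empty, take any $2q$ groups. Then $\chi(A')=\chi(A)$, and none of the other $n/2$ draws cuts $A'$. For a fixed choice of groups, those draws are independent of $A'$. Hence the probability that $\chi(A')>\epsilon$ and none of them cuts $A'$ is at most $e^{-\epsilon n/2}$. There are at most $16^q$ choices of groups. ∎

We can now define $\mathcal L$. Apply Lemma 2 with $Z=X$, $q=k$, and the single set $F=\{(x,v):f_v(x)=1\}$. Call the resulting families $C^1,\dots,C^N$. Each nonempty cell $C$ gives a rule

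$$\pi_C(x)=\begin{cases}y&\text{if }f_v(x)=y\text{ for all }v\in C,\\ *&\text{if }x\text{ crosses }C.\end{cases}$$

The list $\mathcal L(A)$ consists of the rules of all nonempty cells $C^j(\bar z)$ with $\bar z\in A^{2k}$, together with the rule that always abstains. It satisfies (1).

**Lemma 4.** *Let $c\in H$, let $R\subseteq X$ be Borel, and let $S$ consist of $n$ independent draws from $\mathcal P$, where $4k$ divides $n$. With probability at least $1-16^ke^{-\epsilon n/2}$, the list $\mathcal L(S\cap R)$ contains a rule $\pi$ that is sound for $c$ and satisfies*

$$\mathcal P(R\cap\{\pi=*\})\le\epsilon.$$

*Proof.* Suppose first that $c=f_v$. Take the rule of $C_v(S\cap R)$, or the rule that always abstains if $S\cap R$ is empty. It is sound, because the cell contains $v$. The set $B=\{x\}\cap R$ cuts $S\cap R$ exactly when $x\in R$ and the rule abstains at $x$. Lemma 3 gives the bound.

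In general, write $c=\lim_jf_{v_j}$ by Lemma 1. Let $\mathcal E_j$ be the event that the conclusion holds for $f_{v_j}$. The probability that infinitely many $\mathcal E_j$ occur is at least $\limsup_j\Pr[\mathcal E_j]$. The list is finite and does not depend on $j$, so on that event one rule works for infinitely many $j$. This rule is sound for the pointwise limit $c$. ∎

### 5.3 Correctness of Cross-Examination

**Lemma 5.** *With probability at least $1-\gamma$, the output $h_1$ of Cross-Examine$(\mathcal L,\gamma)$ has the following property: for every $\pi\in\mathcal L$ that is sound for $c$, we have $h_1=c$ wherever $\pi$ does not abstain.*

*Proof.* By the Azuma–Hoeffding inequality, the majority of $r$ answers is wrong with probability at most $e^{-r/18}$. So all majorities are correct with probability at least $1-\gamma$. In that case no sound rule is refuted.

Let $\pi$ be sound. If $\pi(x)=1$, then $h_1(x)=1$. Suppose $\pi(x)=0$. Any rule $\pi'$ with $\pi'(x)=1$ conflicts with $\pi$, so one of the two is refuted, and it must be $\pi'$. Hence $h_1(x)=0$. ∎

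### 5.4 Proof of Theorem 1

**Theorem 1.** *There is a universal constant $C$ with the following property. For every tame model with $k\ge1$ there is an integer $M$ such that, for all $\epsilon,\delta\in(0,1/2]$, there is an $(\epsilon,\delta)$-learner that uses at most*

$$C\,\frac{k+\ln(1/\delta)}{\epsilon}$$

*real examples and at most $M$ calls to Socrates, all made in one batch.*

*Proof.* If $\delta<e^{-d}$, Hanneke's learner already meets the bound, with no calls. Assume $\delta\ge e^{-d}$.

Run Elenchus with $\gamma=\delta/7$, taking $n$ to be the least multiple of $4k$ with $16^ke^{-\epsilon n/4}\le\gamma$. Then $4n$ satisfies the stated bound. Put

$$\lambda_0=C_0(d+\ln(1/\gamma)),\qquad\ell_1=1+N(\lambda_0/\gamma)^{2k},$$

$$\lambda_1=\lambda_0+\ell_1\ln(\ell_1/\gamma),\qquad\ell_3=1+N(\lambda_1/\gamma)^{2k}.$$

None of these depends on $n$ or $\epsilon$, and all increase as $\gamma$ decreases. Let $M$ be the value of $\ell_3^2\,(2\lceil9\ln(\ell_3^2/\gamma)\rceil+1)$ at $\gamma=e^{-d}/7$, rounded up. It depends only on the model.

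Let $R=\{h_0\ne c\}$. We list seven events. For each, the probability that it fails while the earlier ones hold is at most $\gamma$. We use that $R$ is independent of $E_1$, that $R$ and the patches are independent of $E_2$, and that $U$ is independent of $E_3$.

1. $\mathcal P(R)\le\lambda_0/n$, by Hanneke's theorem.
2. $|A_1|\le\lambda_0/\gamma$, by Markov's inequality. Hence there are at most $\ell_1$ patches.
3. $\mathcal L(A_1)$ contains a sound rule $\pi_1$ with $\mathcal P(R\cap\{\pi_1=*\})\le\epsilon/2$, by Lemma 4.
4. Every patch $Q$ that is kept satisfies $\mathcal P(Q\setminus R)\le\ln(\ell_1/\gamma)/n$. Indeed, a patch violating this is kept with probability at most $\gamma/\ell_1$. Hence $\mathcal P(U)\le\lambda_1/n$.
5. $|A_3|\le\lambda_1/\gamma$, by Markov's inequality. Hence $|\mathcal L(A_3)|\le\ell_3$, and the budget $M$ suffices.
6. $\mathcal L(A_3)$ contains a sound rule $\pi_3$ with $\mathcal P(U\cap\{\pi_3=*\})\le\epsilon/2$, by Lemma 4 applied to the region $U$.
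7. The conclusion of Lemma 5 holds for $\mathcal L(A_3)$.

All seven hold with probability at least $1-\delta$. Assume that they do.

Since $\pi_1$ is sound, $Q_{\pi_1}=R\cap\{\pi_1\ne*\}$. This patch lies inside $R$, so it is kept. Outside $U$ the output equals $h_0$, and its errors there have mass

$$\mathcal P(R\setminus U)\le\mathcal P(R\cap\{\pi_1=*\})\le\epsilon/2.$$

Inside $U$ the output errs only where $\pi_3$ abstains, which also has mass at most $\epsilon/2$. ∎

**Remark 1.** Socrates may also be a fixed function whose mistakes were drawn once, independently across points and of the real data, each with probability at most $1/3$. Theorem 1 then holds for every $\mathcal P$ without atoms. Replace the repeated calls by calls on equally many distinct points of the conflict set, and skip pairs whose conflict set is too small. With probability $1-\gamma$ no sound rule is refuted. The unrefuted rules then conflict only on a finite set, which has mass zero.

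## 6 Lower Bounds

We now show that no synthetic budget improves on Theorem 1. The reason is that every tame model contains $k$ independent one-dimensional problems.

A *threshold system of size $\kappa$* is a definable family $(c_u)_{u\in[0,2]^\kappa}$ of members of $H$, together with definable curves $\xi_1,\dots,\xi_\kappa:[0,2]\to X$, such that

$$c_u(\xi_i(t))=\mathbb 1[u_i>t]\qquad\text{for all }u,\ i,\ t.$$

**Lemma 6.** *Every tame model has a threshold system of size $k$. In particular, $k\le d$.*

*Proof.* In Appendix B. ∎

A learner may query points off these curves, and uniform finiteness limits what such queries reveal. There is a $K\ge1$ such that $\{u_i:c_u(x)=1\}$ has at most $K$ boundary points, for every $x\in X$, every $i$, and every value of the other coordinates. So if $u_i$ is uniform on $[0,1]$, the other coordinates are fixed, and $0<\eta\le1$, then

$$\Pr[c_u(x)\ne c_{u+\eta e_i}(x)]\le K\eta.\tag{2}$$

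**Theorem 2.** *Consider a tame model with $k\ge1$, and let $\epsilon,\delta\le1/8$. Every $(\epsilon,\delta)$-learner, with any finite budget $M$ of adaptive calls, uses*

$$n\ge\max\left\{\frac{k}{32\epsilon},\ \frac{\ln(1/(3\delta))}{4\epsilon}\right\}$$

*real examples. This holds even if Socrates never errs.*

*Proof.* Take a threshold system of size $\kappa$. Lemma 6 gives one for every $1\le\kappa\le k$, by freezing coordinates. Let $\eta=1/(3K2^{n+M})$ and $0<\alpha\le1$, and let $\mathcal P_0$ be any distribution on $X$.

Draw $t\in[0,1]^\kappa$ and $\sigma\in\{0,1\}^\kappa$ uniformly and independently, and set

$$c=c_{t+\eta\sigma},\qquad x_i=\xi_i(t_i),\qquad\mathcal P=(1-\alpha)\mathcal P_0+\frac\alpha\kappa\sum_{i=1}^\kappa\delta_{x_i},$$

where $\delta_x$ is the point mass at $x$. Then $c(x_i)=\sigma_i$. Generate each real example by first choosing a component of this mixture.

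Fix $i$. With probability $(1-\alpha/\kappa)^n$, component $i$ is never chosen. Condition on such a sequence of components, on the draws from $\mathcal P_0$, on the learner's randomness, and on $t_j,\sigma_j$ for $j\ne i$. The real inputs are now fixed, while $t_i$ and $\sigma_i$ remain uniform.

The learner is now a decision tree that reads at most $n+M$ values of $c$. The whole tree mentions at most $2^{n+M}$ points. By (2), with probability at least $2/3$ over $t_i$, the two targets given by $\sigma_i=0$ and $\sigma_i=1$ agree on all these points. The output $h$ is then the same for both targets, and is wrong at $x_i$ for one of them. Therefore

$$\Pr[h(x_i)\ne c(x_i)]\ge\tfrac13(1-\alpha/\kappa)^n.\tag{3}$$

Take $\alpha=8\epsilon$ and suppose $n\le\kappa/(32\epsilon)$. The right side of (3) is at least $1/4$. So the fraction of indices $i$ at which $h$ errs has mean at least $1/4$, and exceeds $1/8$ with probability at least $1/7$. When it does, the error exceeds $\alpha/8=\epsilon$. Some fixed $(t,\sigma)$ thus makes the learner fail with probability at least $1/7>\delta$. Taking $\kappa=k$ gives the first bound.

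For the second, take $\kappa=1$ and $\alpha=2\epsilon$. By (3), the error exceeds $\epsilon$ with probability at least $e^{-4\epsilon n}/3$, and this must be at most $\delta$. ∎

The second term is the one found by Eisenberg and Rivest [16]. The choice of masses follows Ehrenfeucht et al. [15].

**Corollary 1.** *Consider fully connected ReLU networks on $[0,1]^m$ with $L$ hidden layers of width $\nu\ge m$, where $L$ and $\nu$ exceed an absolute constant. They have $p=\Theta(\nu^2L)$ weights. For $\epsilon,\delta\le1/8$, they need $\Omega(pL/\epsilon)$ real examples without synthetic data, and $\Theta((p+\log(1/\delta))/\epsilon)$ with it.*

*Proof.* Bit extraction shows that these networks shatter $\Omega(\nu^2L^2)$ points on a line [24, Section 5]; see also [4]. The first claim follows from [15]. The upper bound in the second is Theorem 1, since $k\le p$.

By Daubechies et al. [14, Theorem 3.1], for $\nu\ge8$ and $L\ge2$ these networks compute every continuous piecewise linear function of $x_1\in[0,1]$ with at most $(\nu-2)\lfloor(\nu-2)/6\rfloor\lfloor L/2\rfloor$ breakpoints. So for some $\kappa=\Omega(p)$ they compute every sum of $\kappa$ hat functions. Hence $H$ contains

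$$c_u(x)=\mathbb 1\Big[4\kappa x_1\in\bigcup_{i=1}^\kappa(4i-4,\ 4i-3+u_i)\Big],\qquad u\in[0,2]^\kappa.$$

With $\xi_i(t)=((4i-3+t)/(4\kappa),0,\dots,0)$, this is a threshold system of size $\kappa$. The proof of Theorem 2 applies to it. ∎

### 6.1 Discussion

The distribution $\mathcal P_0$ in the lower bound is arbitrary. If $X$ is a compact smooth manifold without boundary, we may take it to be uniform. For small $\epsilon$, a sample of size below $k/(32\epsilon)$ then recovers the homology of the support with high probability [26], and is still too small to learn from. The manifold that controls the need for real data is therefore the neuromanifold.

The upper bounds of this paper also hold for every definable class with $p$ real parameters, with $p$ in place of $k$, since Lemma 1 is then unnecessary. This covers discontinuous models such as threshold networks. The lower bound does need an assumption like the free bias in Definition 1: indicators of single points in $\mathbb R^p$ form a $p$-dimensional class of VC dimension one.

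## 7 Representative Datasets

Elenchus returns a patched classifier. One may prefer to generate a dataset and pass it to an arbitrary training procedure.

**Definition 4.** A finite set $T\subseteq X$ is *$\epsilon$-sufficient* for $\mathcal P$ if any $c,c'\in H$ that agree on $T$ satisfy $\mathcal P(c\ne c')\le\epsilon$.

Socrates can label such a set correctly, with probability $1-\delta$, using $O(\log(|T|/\delta))$ calls per point. Any weights that fit those labels then have error at most $\epsilon$.

This is the realizable counterpart of the representativeness used in [12], which asks that empirical and true errors be close for all hypotheses. Synthetic data cannot help with the latter in the worst case. It would yield estimates of the masses of all subsets of a shattered set, which takes $\Omega(d/\epsilon^2)$ real points when $d\ge2$.

A *generator* maps $n$ unlabeled draws from $\mathcal P$ to a set $T$, whose size is bounded independently of $\mathcal P$.

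**Theorem 3.** *Consider a tame model with $k\ge1$, and let $\epsilon\le1/20$ and $\delta\le1/8$.*

1. *There is a generator that, for every $\mathcal P$, returns an $\epsilon$-sufficient set with probability at least $1-\delta$, using*
$$n=O\!\left(\frac k\epsilon\Big(m+\log\frac1{\epsilon\delta}\Big)\right)$$
*real points. The implied constant is universal. Moreover $|T|\le N'n^{4km}$, where $N'$ depends only on the model.*
2. *Every generator with this guarantee uses $\Omega((k/\epsilon)\log(1/\epsilon))$ real points.*
3. *For every $m$, there is a tame model with $p=2$ for which every such generator uses $\Omega(\log m)$ real points.*

*Proof.* Parts 2 and 3 are in Appendix C.

Lemma 4 treats one target at a time, and a union bound over targets would bring back the VC dimension. To prove part 1 we apply Lemma 2 a second time, now to decompose the *input* space. Take $Z=X^{2k}$, $q=m$, and the $2N$ sets

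$$F_{j,y}=\{(\bar z,x):x\in X,\ f_v(x)=y\text{ for all }v\in C^j(\bar z)\},\qquad j\le N,\quad y\in\{0,1\}.$$

Call the resulting cells *input cells*, and let $N'$ be the number of their families.

Let $s=\lceil16k/\epsilon\rceil$, and let $r$ be the least multiple of $4m$ with $16^me^{-r/4}\le\epsilon\delta/4$. Draw $r$ independent blocks $S_1,\dots,S_r$ of $s$ real points each, so that $n=rs$. Put $A=\bigcup_iS_i^{2k}\subseteq Z$.

Let $T$ contain one point of $X$ from every input cell that has its defining points in $A$ and meets $X$. Then $|T|\le N'n^{4km}$. For $x\in X$, let $V(x)$ be the input cell selected for $x$ and $A$.

Call $x$ *unstable* if, for a fresh block $S$, the probability that some element of $S^{2k}$ crosses $V(x)$ exceeds $1/2$. Lemma 3, with $B_i=S_i^{2k}$, shows that each fixed $x$ is unstable with probability at most $\epsilon\delta/4$. By Markov's inequality, with probability at least $1-\delta$,

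$$\mathcal P(\text{unstable})\le\epsilon/4.\tag{4}$$

This event does not refer to any target. Fix a sample for which it holds.

Call $x$ *exposed* for $c$ if $c$ is not constant on $V(x)\cap X$. First let $c=f_v$, and let $S$ be a fresh block. Suppose that no element of $S^{2k}$ crosses $V(x)$, and that $x$ does not cross the parameter cell $C_v(S)=C^j(\bar z)$. The second condition gives $x\in F_{j,y}(\bar z)$ for some $y$. The first then gives $V(x)\subseteq F_{j,y}(\bar z)$. Since $v\in C^j(\bar z)$, we get $f_v=y$ on $V(x)$, so $x$ is not exposed.

Consequently, a point that is exposed and not unstable crosses $C_v(S)$ with probability at least $1/2$. By the first claim of Lemma 3,

$$\tfrac12\,\mathcal P(\text{exposed and not unstable})\le\Pr_{x,S}[x\text{ crosses }C_v(S)]\le\frac{2k}{s+1}\le\frac\epsilon8.$$

With (4), the exposed points have mass at most $\epsilon/2$, for every $v$ at once.

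Now let $c=\lim_jf_{v_j}$ be any member of $H$. A point exposed for $c$ is exposed for $f_{v_j}$ for all large $j$. By Fatou's lemma, the same bound holds for $c$.

Finally, suppose $c$ and $c'$ agree on $T$. If $x$ is exposed for neither, then both are constant on $V(x)\cap X$. This set contains $x$ and a point of $T$, so $c(x)=c'(x)$. Hence $\mathcal P(c\ne c')\le\epsilon$. ∎

## 8 Concluding Remarks

For tame models, the VC dimension governs learning from real data alone, and the dimension of the neuromanifold governs learning with synthetic data. At constant confidence, the best possible saving from data expansion is a factor of $\Theta(d/k)$. A synthetic budget independent of the accuracy achieves it.

These results concern information and say nothing about efficient computation. Our constant $M$ is very large, and we have not tried to optimize it. Exponential budgets can be necessary. Halfspaces on $\{0,1\}^m$ have $k=0$ and need no real data, but learning them without any takes $\Omega(2^m)$ calls, since they include all indicators of single points. We also assume that the target lies in $H$, and that Socrates stays better than chance off the support of $\mathcal P$.

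Two questions remain open. The first is the full tradeoff between $n$ and $M$, especially when $M$ is polynomial in $p$. The second is the dependence on the input dimension in Theorem 3, which we place only between $\log m$ and $m$.

## Appendices

### A Proof of Lemma 2

We use induction on $q$, for all $Z$ and all finite lists $F_1,\dots,F_r$ at once. For $q=0$, the cell is the single point $\mathbb R^0$ and there are no defining points.

Let $q\ge1$, and write points of $\mathbb R^q$ as $(u,t)\in\mathbb R^{q-1}\times\mathbb R$. Put $F_j(z,u)=\{t:(z,u,t)\in F_j\}$, and let $\partial(z,u)$ be the union over $j$ of the boundaries of these sets. By uniform finiteness, $|\partial(z,u)|\le J$ for some $J$.

List the elements of $\partial(z,u)$ in increasing order as $\beta_1(z,u),\beta_2(z,u),\dots$. Set $\beta_0=-\infty$, and set $\beta_i(z,u)=+\infty$ for $|\partial(z,u)|<i\le J+1$. These functions are definable.

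Given $v=(u,t)$ and $A$, we select $z_-,z_+\in A$ and a family of sets $I(u')\subseteq\mathbb R$. Ties are broken by the lexicographic order on pairs $(z,i)$.

- If $t=\beta_i(z,u)$ for some $z\in A$ and some $i$, take the least such pair. Set $z_-=z_+=z$ and $I(u')=\{\beta_i(z,u')\}\cap\mathbb R$.
- Otherwise, take $(z_-,i_-)$ giving the largest value $\beta_i(z,u)<t$ with $z\in A$, and $(z_+,i_+)$ giving the smallest such value above $t$. Let $I(u')$ be the open interval from $\beta_{i_-}(z_-,u')$ to $\beta_{i_+}(z_+,u')$, which may be empty.

Call the case, together with its indices $i$ or $(i_-,i_+)$, the *type*. There are finitely many types. For each type, $I(u')$ is definable in $(z_-,z_+,u')$, so the following subsets of $Z^3\times\mathbb R^{q-1}$ are definable:

$$G_j^1=\{(z,z_-,z_+,u'):I(u')\subseteq F_j(z,u')\},$$

$$G_j^0=\{(z,z_-,z_+,u'):I(u')\cap F_j(z,u')=\emptyset\}.$$

Apply the induction hypothesis to this list, the point $u$, and the set $A\times\{z_-\}\times\{z_+\}$. It selects a cell $C'\ni u$. Define

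$$C_v(A)=\{(u',t'):u'\in C',\ t'\in I(u')\}.$$

The $2q-2$ defining triples of $C'$ all end in $z_-,z_+$. So $C_v(A)$ is defined by $2q$ elements of $A$, and belongs to one of finitely many definable families. It contains $v$, and the selection is definable.

For property 2, fix $z\in A$ and $j$. The set $I(u)$ is a point, or an interval containing no boundary point of $F_j(z,u)$. So $u$ lies in the fiber of $G_j^1$ or of $G_j^0$ over $(z,z_-,z_+)$. This triple does not cross $C'$, so all of $C'$ lies in that fiber. Thus $C_v(A)$ is contained in $F_j(z)$ or disjoint from it.

For property 3, a subset of $A$ containing $z_-$ and $z_+$ yields the same case, the same pairs, and the same type. If it contains the other defining points too, it yields the same selection of $C'$ by induction. ∎

### B Proof of Lemma 6

Let $O\subseteq\mathbb R^p$ be a nonempty open set on which $\dim[w]\le p-k$. For $j=0,\dots,k$ we construct:

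- an open box $B=I_1\times\dots\times I_p$;
- a definable homeomorphism $\varphi$ from $B$ onto an open subset of $O$;
- definable maps $\xi_i:I_i\to X$ for $i\le j$.

Writing $G(x;u)=g(x;a)-b$ for $(a,b)=\varphi(u)$, we require

$$\operatorname{sign}G(\xi_i(t);u)=\operatorname{sign}(u_i-t)\qquad(i\le j,\ t\in I_i,\ u\in B).\tag{5}$$

The case $j=k$ proves the lemma, after freezing the last $p-k$ coordinates and rescaling the others.

For $j=0$, take any open box in $O$ and the identity map. Assume the construction for some $j<k$. Each $G(x;\cdot)$ is continuous. Each of its zeros is a limit of points where it is negative, because $b$ can be increased.

Say that $x$ *rises along $l$* in a box if, on every segment of the box parallel to axis $l$, the sign of $G(x;\cdot)$ is nondecreasing and vanishes at most once. Define *falls* symmetrically.

**Step 1: Sign changes are dense.** We claim that every open box $Q\subseteq B$ contains a zero of some $G(x;\cdot)$ such that $x$ rises or falls along some $l>j$ in a box around that zero.

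A slice of $Q$ with $u_1,\dots,u_j$ fixed has dimension $p-j>p-k$. So the classifier is not constant on it. Moving one coordinate at a time, we find $x$, an index $l>j$, and points $u',u''\in Q$ differing only in coordinate $l$, with

$$G(x;u')>0\ge G(x;u'').$$

A small common translation of $u'$ and $u''$ makes both inequalities strict. Both strict signs then occur on every line in an open family of lines parallel to axis $l$.

Take a cell decomposition, with coordinate $l$ last, compatible with $Q$ and with the sign of $G(x;\cdot)$. Some open base cell meets this family of lines. Consider the bands above that base cell that lie in $Q$. The sign on each is nonzero, since the zero set has no interior. By continuity, both signs occur among them.

So two consecutive bands have opposite signs, and $G(x;\cdot)$ vanishes on the graph between them. The union of these two bands and the graph is open. A small box around a point of the graph proves the claim.

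**Step 2: Sign changes fill a box.** For each $l>j$ and each of the two orientations, the zeros described in Step 1 form a definable set. The union of these finitely many sets is dense, so one of them has interior. After permuting and reflecting the coordinates beyond $j$, assume it corresponds to rising along $l=j+1$.

For $u$ in this interior, definably choose $x(u)$ and $\rho(u)>0$ such that $G(x(u);u)=0$ and $x(u)$ rises in the cube of radius $\rho(u)$ around $u$. The function $\rho$ is continuous on some box, and so is bounded below on a smaller one. Shrinking further, we get an open box $Q$ such that, for every $u\in Q$, the point $x(u)$ rises along $l$ in all of $Q$.

**Step 3: One curve of inputs suffices.** Write points of $Q$ as $(y,s)$, where $s$ is coordinate $l$. Fix $y_0$, put $\xi(t)=x(y_0,t)$, and let

$$\Sigma=\{u\in Q:G(\xi(t);u)=0\text{ for some }t\}.$$

We claim that $\Sigma$ has interior. Suppose it does not. Then the $y$ with infinite fiber $\Sigma_y$ form a nowhere dense set. The finite fibers have at most $J$ points, for some $J$.

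Choose $J+1$ disjoint closed intervals $[t_i-\rho,t_i+\rho]$ in side $l$ of $Q$. Since $\xi(t_i)$ rises, and $G(\xi(t_i);\cdot)$ vanishes at $(y_0,t_i)$, the inequalities

$$G(\xi(t_i);y,t_i-\rho)<0<G(\xi(t_i);y,t_i+\rho)$$

hold at $y=y_0$. By continuity they hold for all nearby $y$ and all $i$. By the intermediate value theorem, every nearby fiber has at least $J+1$ points, and so is infinite. This is a contradiction.

**Step 4: Straightening.** On an open box inside $\Sigma$, definably choose $\psi(u)$ with $G(\xi(\psi(u));u)=0$. Shrink the box so that $\psi$ is continuous.

On each segment parallel to axis $l$, the function $\psi$ is injective, because $G(\xi(t);\cdot)$ has at most one zero there. So $\psi$ is strictly monotone on each such segment. By continuity, the direction is the same on all of them. Replacing $\psi$ by $-\psi$ and $\xi(t)$ by $\xi(-t)$ if necessary, assume it is increasing.

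Let $\Psi$ be the map that replaces coordinate $l$ of $u$ by $\psi(u)$. It is continuous and injective, so by invariance of domain it is a homeomorphism onto an open set. Take an open box $B'$ in its image.

Let $(y,s')\in B'$, and let $t$ lie in side $l$ of $B'$. The points $\Psi^{-1}(y,s')$ and $\Psi^{-1}(y,t)$ lie on one segment parallel to axis $l$, in the same order as $s'$ and $t$. The second is the zero of $G(\xi(t);\cdot)$ on that segment. Since $\xi(t)$ rises,

$$\operatorname{sign}G(\xi(t);\Psi^{-1}(y,s'))=\operatorname{sign}(s'-t).$$

The first $j$ coordinates are unchanged. Hence (5) holds for $j+1$, with the box $B'$, the map $\varphi\circ\Psi^{-1}$, and $\xi_{j+1}=\xi$. ∎

### C Proof of the Lower Bounds in Theorem 3

Let $M\ge1$ bound the size of the generator's output.

**Part 2.** Take the threshold system of Lemma 6. Put $J=\lfloor1/(4\epsilon)\rfloor\ge5$ and $n_0=\lfloor(J\ln J)/4\rfloor$, and suppose $n\le kn_0/8$.

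Draw $t_{ij}\in[0,1]$ uniformly and independently, for $i\le k$ and $j\le J$. Let $\mathcal P$ choose a uniform pair $(i,j)$ and output $\xi_i(t_{ij})$.

A given $i$ is chosen more than $n_0$ times with probability at most $1/8$. Suppose it is chosen at most $n_0$ times. By negative association of occupancy counts, all $J$ pairs $(i,j)$ then appear with probability at most

$$\big(1-(1-1/J)^{n_0}\big)^J\le e^{-\sqrt J}\le1/8.$$

Let $I$ be the set of $i$ for which some pair $(i,j(i))$ does not appear. Each $i$ lies outside $I$ with probability at most $1/4$. So $|I|\ge k/2$ with probability at least $1/2$.

Condition on the sampled pairs, their values $t_{ij}$, and the generator's randomness. This fixes $T$, while the $t_{i,j(i)}$ remain independent and uniform. Set $u_i=t_{i,j(i)}$ for $i\in I$, and $u_i=0$ otherwise. Let $u'=u+\eta\sum_{i\in I}e_i$, with $\eta=1/(2kMK)$.

Changing one coordinate at a time and applying (2), we find that $c_u$ and $c_{u'}$ agree on $T$ with probability at least $1/2$. They differ at $\xi_i(u_i)$ for every $i\in I$. When $|I|\ge k/2$, these points have mass at least $1/(2J)>\epsilon$.

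The generator therefore fails with probability at least $1/4>\delta$, for some fixed choice of the $t_{ij}$. Hence $n>kn_0/8=\Omega((k/\epsilon)\log(1/\epsilon))$.

**Part 3.** Take $X=\mathbb R^m$ and $g(x;a)=-\min_j|x_j-a|$ with $a\in\mathbb R$. Suppose $n\ge1$ and $4^n\le m$.

Assign a separate coordinate to each $n$-element subset $A\subseteq\{1,\dots,2n\}$, and draw $a_A\in[0,1]$ uniformly and independently. For $i\le2n$, let $x^{(i)}$ have coordinate $A$ equal to $a_A$ when $i\in A$. All its other coordinates equal $-1$. Let $\mathcal P$ be uniform on these $2n$ points.

A sample of size $n$ avoids some such set $A$. Given the sampled indices, $a_A$ is independent of $T$. With probability at least $1-2\eta Mm$, no coordinate of any point of $T$ lies within $\eta$ of $a_A$.

In that case the classifier with weights $(a_A,-\eta)$ vanishes on $T$, as does the identically zero classifier with weights $(0,0)$. The two differ on the points $x^{(i)}$ with $i\in A$, which have mass at least $1/2$. For small $\eta$, the generator therefore fails with probability greater than $\delta$. Hence $n>\frac12\log_2m$. ∎
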